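# NO SPURIOUS LOCAL MINIMIZERS IN A GAPLESS KOHN–SHAM MODEL WITH A GAUSSIAN RANDOM HAMILTONIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kohn–Sham-type energy $\operatorname{tr}(X^\top AX)+q(\operatorname{diag}(XX^\top))$ over $n\times p$ matrices with orthonormal columns, where $A$ is drawn from the Gaussian orthogonal ensemble and $p/n$ stays away from $0$ and $1$. The interaction $q$ is smooth and stationary at the uniform density, and its Hessian lies between $-1/4$ and an arbitrary fixed constant. We prove that, with probability tending to one, every second-order stationary point is a global minimizer, and the minimizer is unique up to rotation. Neither a spectral gap nor weak repulsion is assumed. Consequently, gradient reflection, gradient projection, and columnwise block coordinate descent, with a sufficiently small fixed step size, reach a global minimizer from almost every initial point. Hidden convexity does not explain this. For strong on-site repulsion and a positive fraction of the values of $p$, we prove that the convex relaxation is inexact and the self-consistent field iteration has no fixed point.

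**Key words.** orthogonality constraint, Kohn–Sham energy, global optimality, random matrix, aufbau principle

**AMS subject classifications.** 60B20, 65F15, 65K05, 90C26

## 1. Introduction.

This paper concerns the local and global minimizers of

$$\min_{X\in\mathbb R^{n\times p}}\ f(X):=\tfrac12\operatorname{tr}(X^\top AX)+\tfrac12q(\operatorname{diag}(XX^\top))\quad\text{s.t.}\quad X^\top X=I_p. \tag{1.1}$$

**Assumption 1.1 (blanket assumption).** The constants $\alpha_0\in(0,1/2)$ and $U\ge1$ are fixed but arbitrary, and $\alpha:=p/n\in[\alpha_0,1-\alpha_0]$.

(i) $A$ is drawn from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-n\operatorname{tr}A^2/4)$.

(ii) $q\in C^2(\mathbb R^n)$ is deterministic, and $-\frac14I\preceq\nabla^2q(z)\preceq UI$ for all $z$.

(iii) At the uniform density $\bar z:=\alpha\mathbf 1$, the gradient $\nabla q(\bar z)$ is a multiple of the all-ones vector $\mathbf 1$, and $\|\nabla^2q(z)-\nabla^2q(\bar z)\|\le U\|z-\bar z\|_\infty$ for all $z$.

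The objective in (1.1) is Example 1.2 of Gao, Liu, Chen, and Yuan [11], their model for electronic structure calculations. They introduced the gradient reflection (GR), gradient projection (GP), and columnwise block coordinate descent (CBCD) methods, and proved that all accumulation points are stationary. Different solvers usually reached the same value in their experiments, and they proposed global optimality under random assumptions as an open direction. We establish it for (1.1) under Assumption 1.1. The GOE is the standard one-body model of a chaotic quantum dot [2].

**Example 1.1.** Let $q(z)=\frac12z^\top Kz+\sum_i\varphi(z_i)$. Assumption 1.1(ii)–(iii) holds if the Hartree kernel $K\succeq0$ has bounded norm and constant row sums, and the local term has bounded $\varphi''$ and $\varphi'''$, with $\varphi''\ge-1/4$.

**Remark 1.2.** The assumption excludes a nonconstant deterministic external potential, kernels whose norm grows with $n$, and an unregularized singularity of the exchange term at zero density. We also do not treat the quadratic problem with a linear term [11, Example 1.1], which is NP-hard in the worst case [20].

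### 1.1. Overview of existing results.

A stationary point $X$ spans an invariant subspace of the Hamiltonian $A+\operatorname{Diag}(\nabla q(\operatorname{diag}(XX^\top)))$. It is an *aufbau solution* if this subspace belongs to the $p$ smallest eigenvalues. The fixed points of the self-consistent field (SCF) iteration with integer occupations are the aufbau solutions.

The convergence results for SCF in [22, 16], and the link between global minimizers and aufbau solutions in [17], require a gap after the $p$th eigenvalue that is large relative to the nonlinearity. In our model the eigenvalue spacing is of order $1/n$, while the nonlinearity is of order one. For direct minimization, the results of [11, 19, 9] give stationarity, or local convergence near a minimizer assumed to be nondegenerate.

If $q$ is convex, fractional occupations give a convex relaxation [8], which is exact precisely when an aufbau solution exists. Unrestricted Hartree–Fock minimizers have the aufbau property [4]. For Kohn–Sham minimizers, second-order conditions only bound its violation; see [23].

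Elsewhere, spurious minimizers have been excluded through an exact convex relaxation [7] or through restricted isometry around a planted solution [12]. Problem (1.1) has no planted solution, and we show that its relaxation can be inexact. We know of no earlier result that excludes spurious minimizers for a gapless model of this kind with $p$ proportional to $n$.

Two ideas from physics guide our proof. Levels far from the Fermi level screen the interaction, and the screened interaction between nearby levels is almost independent of the basis. These are the random phase approximation and the "universal Hamiltonian" [2, 14, 21]. We prove the versions we need, simultaneously at all second-order stationary points.

### 1.2. Contributions.

Under Assumption 1.1, for every $\delta<1/30$ and large $n$, all second-order stationary points of (1.1) span the same subspace with probability at least $1-n^{-\delta}$ (Theorem 4.4). Approximate second-order stationary points are close to this subspace. It follows that GR, GP, and CBCD with small fixed step sizes find it from almost every start (Corollary 5.1).

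The main tool is an inequality valid on the whole feasible set. Let $P=XX^\top$ be second-order stationary, with highest occupied level $a_1$ and lowest empty level $b_1$. For an explicit constant $\sigma=O(1/n)$ and every projector $R$ of rank $p$, the energy $F=2f$ satisfies

$$F(R)-F(P)\ge\tfrac12\big(b_1-a_1+2\sigma-o(1/n)\big)\|R-P\|_{\rm F}^2. \tag{1.2}$$

The second-order condition makes the same quantity $b_1-a_1+2\sigma$ nonnegative up to $o(1/n)$. Thus the local and global conditions agree to leading order, even when $a_1>b_1$. A separate probabilistic argument removes the error. The number $2\sigma$ acts as a level shift in the sense of [18].

The case $a_1>b_1$ does occur. For $q(z)=\frac U2\|z\|^2$ and $p$ near $n/2$, with overwhelming probability, at least a fraction $\frac13-\frac{\pi}{2U}-o(1)$ of the values of $p$ admit no aufbau solution (Theorem 5.3). For almost all of these values, direct minimization solves a problem that neither SCF nor the convex relaxation solves.

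### 1.3. Organization.

Section 2 gives the optimality conditions and the random matrix estimates. Section 3 locates all second-order stationary points. Global optimality is proved in section 4, and section 5 draws the consequences for algorithms.

### 1.4. Notation.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\circ$ is the entrywise product. Projectors are orthogonal, $P^\perp:=I-P$, and scalars are identified with multiples of $I$. We put

$$\hat u:=\operatorname{Diag}(u),\qquad J:=I-\mathbf 1\mathbf 1^\top/n,\qquad \zeta(B):=J\operatorname{diag}(B).$$

Constants $C,c>0$ depend only on $\alpha_0$ and $U$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $N$, its probability exceeds $1-n^{-N}$ for large $n$, uniformly in $p$ and $q$. We write $\Xi\lesssim\Upsilon$ if $\Xi\le n^\nu\Upsilon$ w.o.p. for every fixed $\nu>0$. For positive semidefinite matrices this refers to the order $\preceq$. A quantity whose norm is $\lesssim\Upsilon$ is written $\tilde O(\Upsilon)$. When a bound is stated for all members of a family, one event serves the entire family.

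Let $\varrho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$, let $\mu$ be its $\alpha$-quantile, and let $m_t:=\int\varrho(x)(x-\mu-\mathrm it)^{-1}dx$. Then $|m_t|\le\min(1,1/t)$ and $\mu+\mathrm it=-m_t-1/m_t$. Changing variables gives $\int_0^\infty m_t^2dt=\mathrm i(m_0-m_0^3/3)$, where $|m_0|=1$ and $\operatorname{Im}m_0=\pi\varrho(\mu)$. Hence

$$\chi_0:=-\frac1\pi\int_0^\infty\operatorname{Re}m_t^2\,dt=\frac{4\pi^2}3\varrho(\mu)^3\le\frac4{3\pi}.$$

The bare kernel, the screened kernel, and the constant in (1.2) are

$$W:=J\nabla^2q(\bar z)J,\qquad W_{\rm s}:=(I+\chi_0W)^{-1}W,\qquad \sigma:=n^{-2}\operatorname{tr}W_{\rm s}.$$

Note that $\|W_{\rm s}\|\le U$.

## 2. Optimality conditions and basic estimates.

### 2.1. Optimality condition.

For a projector $R$ of any rank, define

$$F(R):=\operatorname{tr}(AR)+q(\bar z+\zeta(R)),\quad v(R):=J\nabla q(\bar z+\zeta(R)),\quad H(R):=A+\operatorname{Diag}(v(R)).$$

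For feasible $X$ we have $F(XX^\top)=2f(X)$, and $H(XX^\top)$ is the Hamiltonian up to a scalar. For projectors $P,R$ and $\Delta=R-P$, Assumption 1.1 gives

$$\begin{gathered}\|v(R)-v(P)\|\le U\|\zeta(\Delta)\|,\qquad\langle v(R)-v(P),\zeta(\Delta)\rangle\ge-\tfrac14\|\zeta(\Delta)\|^2,\\ \|v(R)\|\le U\|\zeta(R)\|,\qquad\|v(R)-W\zeta(R)\|\le U\|\zeta(R)\|_\infty\|\zeta(R)\|.\end{gathered}\tag{2.1}$$

Direct multiplication shows that $\Delta^2$ commutes with $P$, and gives the familiar identities (cf. [3])

$$P\Delta P+P^\perp\Delta P^\perp=(I-2P)\Delta^2,\qquad\operatorname{tr}(S\Delta)=\operatorname{tr}(S(I-2P)\Delta^2)\ \text{ if }SP=PS.\tag{2.2}$$

The tangent space $\mathcal T_P$ consists of the symmetric $B$ with $PBP=P^\perp BP^\perp=0$. The geodesic with velocity $B$ is $P+tB+t^2(I-2P)B^2+O(t^3)$. Expanding $F$ along it leads to the following definition.

**DEFINITION 2.1.** *A projector $P$ of rank $p$ is an $\varepsilon$-second-order stationary point if $\|P^\perp H(P)P\|_{\rm F}\le\varepsilon$ and*

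$$\operatorname{tr}(H(P)(I-2P)B^2)+\tfrac12\langle\zeta(B),\nabla^2q(\operatorname{diag}P)\zeta(B)\rangle\ge-\varepsilon\|B\|_{\rm F}^2\quad\forall B\in\mathcal T_P.\tag{2.3}$$

For $\varepsilon=0$ these are the usual second-order necessary conditions for (1.1).

We absorb the tolerance into the matrix. Call $(P,E)$ a *stable pair* if $E$ is symmetric, $\|E\|_{\rm F}\le n^{-3}$, and $P$ is an exact second-order stationary point of $F_E(R):=F(R)+\operatorname{tr}(ER)$. Its Hamiltonian $H:=H(P)+E$ commutes with $P$. The eigenvalues of $H$ on $\operatorname{ran}P$ are the *occupied levels* $a_1\ge a_2\ge\cdots$. Those on $\ker P$ are the *empty levels* $b_1\le b_2\le\cdots$.

### 2.2. Eigenvalues and eigenvectors of $A$.

Write $A=\sum_i\lambda_i\psi_i\psi_i^\top$ with increasing $\lambda_i$. We may take $O=[\psi_1,\dots,\psi_n]$ Haar distributed on $SO(n)$ and independent of the eigenvalues. Put

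$$G_t:=(A-\mu-\mathrm it)^{-1},\qquad D_t:=|A-\mu|+t,\qquad D:=D_{1/n}.$$

We use two published tools. The first is eigenvalue rigidity [10]: $\|A\|\le3$ w.o.p., and

$$\sup_x\Big|\#\{i:\lambda_i\le x\}-n\int_{-\infty}^x\varrho\Big|\lesssim1.$$

It implies, for all $i$ and $t\ge1/n$,

$$\frac{|i-p|+1}n\lesssim|\lambda_i-\mu|+\frac1n\lesssim\frac{|i-p|+1}n,\qquad\operatorname{tr}D_t^{-1}\lesssim\frac n{1+t},\qquad\Big|\frac{\operatorname{tr}G_t}n-m_t\Big|\lesssim\frac1{nt}.\tag{2.4}$$

If $\Delta$ is a difference of projectors, the numbers $\langle\psi_i,\Delta^2\psi_i\rangle$ lie in $[0,1]$ and sum to $\|\Delta\|_{\rm F}^2$. Therefore (2.4) gives

$$\|\Delta\|_{\rm F}^4\lesssim n\operatorname{tr}(D\Delta^2).\tag{2.5}$$

The second tool is concentration on $SO(n)$ and $SO(p)\times SO(n-p)$, whose Ricci curvature is at least $cn$ [13, Theorem 1.1]. A scalar $L$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-cns^2/L^2}$. For a smooth symmetric matrix function $\Phi$, let $\Gamma:=\sum_j(\partial_j\Phi)^2$, with derivatives along an orthonormal frame. For even $r$,

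$$(\mathbb E\operatorname{tr}(\Phi-\mathbb E\Phi)^r)^{1/r}\le C\sqrt{r/n}\,(\mathbb E\operatorname{tr}\Gamma^{r/2})^{1/r}.$$

Suppose that $\Phi$ has order at most $n$, that $\Gamma$ is polynomially bounded, and that $b\ge n^{-C}$ is deterministic. Markov's inequality then gives

$$\|\Gamma\|\lesssim b^2\quad\Longrightarrow\quad\|\Phi-\mathbb E\Phi\|\lesssim b/\sqrt n.\tag{2.6}$$

We apply these facts conditionally on the eigenvalues. In particular, $\|\psi_i\|_\infty\lesssim n^{-1/2}$, and hence $(D_t^{-1})_{jj}\lesssim1/(1+t)$.

For $k=1,2,4,\dots$, the *shells of scale $k$* are the index sets $\{i:k\le i-p<2k\}$ and $\{i:k\le p+1-i<2k\}$. There are $O(\log n)$ nonempty shells. For an index set $\mathcal I$, let $\Psi_{\mathcal I}$ have columns $\psi_i$, $i\in\mathcal I$.

**LEMMA 2.2.** *For all vectors $y$ and matrices $B,Y$ of equal size with $n$ rows,*

$$\|y\|_4^2\lesssim n^{-1/2}\|y\|^2+\langle y,Dy\rangle,\qquad\|\operatorname{diag}(BY^\top)\|\lesssim N(B)N(Y),$$

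*where $N(B)^2:=n^{-1/2}\|B\|_{\rm F}^2+\operatorname{tr}(B^\top DB)$.*

*Proof.* Let $\mathcal I$ be a shell of scale $k$, and let $a$ be a unit vector. The function $\|\Psi_{\mathcal I}a\|_4$ is 1-Lipschitz in $O$, with mean at most $(3/n)^{1/4}$. A union bound over a $\frac12$-net of size $5^k$ gives $\sup_a\|\Psi_{\mathcal I}a\|_4\lesssim n^{-1/4}+\sqrt{k/n}$. Decomposing $y$ into shells and using (2.4) proves the first bound. The second follows from $\operatorname{diag}(BY^\top)=\sum_jB_j\circ Y_j$, summed over columns, and the Cauchy–Schwarz inequality. ∎

The next lemma describes how the density responds to a potential. Note that $\langle u,(S\circ S)w\rangle=\operatorname{tr}(\hat uS\hat wS)$ for symmetric $S$.

**LEMMA 2.3.** *For $t\in[1/n,n]$, $u\perp\mathbf 1$, and $\sharp\in\{\operatorname{Re},\operatorname{Im}\}$,*

$$\|D_t^{-1/2}\hat uD_t^{-1/2}\|_{\rm F}^2\lesssim\Big(1+\frac1{nt^2}\Big)\|u\|^2,\tag{2.7}$$

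$$\|J(\sharp G_t\circ\sharp G_t)J-(\sharp m_t)^2J\|\lesssim\frac1{\sqrt n\,t}+\frac1{nt^2}.\tag{2.8}$$

*Proof.* Let $S=O\operatorname{Diag}(s)O^\top$, where $\|s\|_\infty\le1$, $\|s\|_1\le k$, and $1\le k\le n$. We claim that $\Phi:=J(S\circ S)J$ satisfies

$$\|\Phi-(\operatorname{tr}S/n)^2J\|\lesssim kn^{-3/2}+n^{-1}.\tag{2.9}$$

By permutation invariance, $\mathbb E\Phi=\mathbb E(S_{11}^2-S_{12}^2)J$. Moreover,

$$\mathbb ES_{11}^2=\frac{(\operatorname{tr}S)^2+2\operatorname{tr}S^2}{n(n+2)},\qquad\mathbb ES_{12}^2\le\frac{\operatorname{tr}S^2}{n(n-1)}.\tag{2.10}$$

Thus $\mathbb E\Phi=((\operatorname{tr}S/n)^2+O(1/n))J$.

Along $e^{r\Omega}O$ with $\Omega$ skew, the derivative of $\Phi$ is $2J(Y+Y^\top)J$, where $Y=S\circ(\Omega S)$. Hence $\Gamma\preceq8J\,\mathbb E_\Omega(YY^\top+Y^\top Y)J$ for a standard Gaussian skew matrix $\Omega$. Adding an independent centered symmetric matrix to $\Omega$ can only increase this expectation. We may therefore give $\Omega$ independent standard Gaussian entries. Then

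$$\mathbb E_\Omega YY^\top=\operatorname{Diag}\Big(\sum_jS_{ij}^2(S^2)_{jj}\Big)_i,\qquad\mathbb E_\Omega Y^\top Y=S^2\circ S^2\preceq|S|\circ|S|,$$

by the Schur product theorem. Since $(S^2)_{jj}\lesssim k/n$,

$$\|\Gamma\|\lesssim(k/n)^2+\beta,\qquad\beta:=\|J(|S|\circ|S|)J\|\le1.$$

Apply (2.6) with $|S|$ in place of $S$. It shows that $\beta\lesssim b$ implies $\beta\lesssim(k/n)^2+1/n+\sqrt{b/n}$. Iterating from $b=1$ yields $\beta\lesssim(k/n)^2+1/n$. Now (2.6) proves (2.9).

Finally, take $S=tD_t^{-1}$ and $S=t\,\sharp G_t$, for which $k\lesssim nt$, and use (2.4). Uniformity in $t$ follows from a polynomially fine grid and continuity. ∎

**LEMMA 2.4.** *Let $M=JMJ$ be deterministic and symmetric, with $\|M\|\le U$. Let $\mathcal I$ be a fixed set of $K<n$ indices. Every symmetric $B$ with range in $\operatorname{ran}\Psi_{\mathcal I}$ satisfies*

$$\tfrac12\langle\zeta(B),M\zeta(B)\rangle=\big(n^{-2}\operatorname{tr}M+\tilde O(K^2n^{-3/2})\big)\|B\|_{\rm F}^2.$$

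*Proof.* Write $B=\Psi_{\mathcal I}B'\Psi_{\mathcal I}^\top$ and first fix $B'$. Permutation invariance, $M\mathbf 1=0$, the first formula of (2.10), and $\sum_jB_{jj}=\operatorname{tr}B'$ give

$$\mathbb E\langle\zeta(B),M\zeta(B)\rangle=\operatorname{tr}M\cdot\mathbb E(B_{11}^2-B_{11}B_{22})=\frac{2\operatorname{tr}M\,(\|B'\|_{\rm F}^2-(\operatorname{tr}B')^2/n)}{(n-1)(n+2)}.$$

The coefficients of this quadratic form in $B'$ are $\langle\psi_i\circ\psi_j,M(\psi_k\circ\psi_l)\rangle$. Each has gradient $\tilde O(1/n)$ in $O$, so by (2.6) it is within $\tilde O(n^{-3/2})$ of its mean. Since $(\sum|B'_{ij}|)^2\le K^2\|B\|_{\rm F}^2$, the assertion holds for all $B'$ at once. ∎

### 2.3. Regular perturbations.

We call a family of symmetric matrices $H=A+V$ *regular* if

$$\|D_t^{-1/2}VD_t^{-1/2}\|\lesssim(nt)^{-1/2}\qquad\text{for }1/n\le t\le1.\tag{2.11}$$

Here $V$ may depend on $A$ in any way. Taking $t=1$ gives $\|V\|\lesssim n^{-1/2}$, so (2.11) extends to $t\ge1$.

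**LEMMA 2.5.** *In a regular family, let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $H$, and let $G_t^H:=(H-\mu-\mathrm it)^{-1}$. Then the following hold.*

(a) $\|D_t^{1/2}G_t^HD_t^{1/2}\|\lesssim1$ *for $t\ge1/n$.*

(b) $D\lesssim|H-\mu|+1/n$.

(c) $|\omega_p-\mu|+|\omega_{p+1}-\mu|\lesssim1/n$.

(d) *For $s\in[1/n,1]$ and $\sharp\in\{\operatorname{Re},\operatorname{Im}\}$,*

$$\int_s^\infty\|J(\sharp G_t^H\circ\sharp G_t^H)J-(\sharp m_t)^2J\|\,dt\lesssim\frac1{ns}+n^{-1/6}.$$

(e) $\|\zeta(B)\|^2\le3\operatorname{tr}(|H-\mu|B^2)+\tilde O(1/n)\|B\|_{\rm F}^2$ *for all symmetric $B$.*

*Proof.* Fix a small $\nu>0$ and put $\eta=n^{\nu-1}$. W.o.p. the left-hand side of (2.11) is at most $1/2$ for all $t\ge\eta$.

(a) The singular values of $(A-\mu-\mathrm it)D_t^{-1}$ are at least $1/\sqrt2$. So the norm in (a) is at most $5$ for $t\ge\eta$. For $1/n\le t<\eta$, the identity

$$G_t^H=G_\eta^H+\mathrm i(t-\eta)(G_\eta^H)^2-(t-\eta)^2G_\eta^HG_t^HG_\eta^H$$

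and the bound $\|D_\eta^{1/2}G_\eta^H\|\le5\eta^{-1/2}$ show that it is at most $Cn^\nu$.

(b) We have $\|H-\mu\|\le6$ w.o.p. Functional calculus and (a) give

$$(|H-\mu|+1/n)^{-1}\preceq C\int_{1/n}^1\operatorname{Im}G_t^H\,\frac{dt}t\lesssim D^{-1}.$$

Now invert both sides.

(c) We have $-\frac12D_\eta\preceq V\preceq\frac12D_\eta$, and the functions $x\pm\frac12|x|$ are increasing. The min-max principle gives $|\omega_i-\lambda_i|\le\frac12(|\lambda_i-\mu|+\eta)$. Apply (2.4).

(d) For $t\le n^{-1/6}$, part (a) and (2.7) bound the integrand by $\tilde O(1+1/(nt^2))$. For $t\ge n^{-1/6}$, replacing $G_t^H$ by $G_t$ costs $\tilde O(n^{-1/2}t^{-3})$, because $\|S\circ T\|\le\|S\|\|T\|$. Then use (2.8) up to $t=n$, and the trivial bound $2t^{-2}$ beyond.

(e) For $a,b\ge20\eta$,

$$\int_\eta^\infty\frac{t^2\,dt}{(a^2+t^2)(b^2+t^2)}\ge\frac\pi{2(a+b)}-\frac\eta{\max(a,b)^2}\ge\frac{1.47}{a+b}.$$

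Let $h_i=|\omega_i-\mu|+20\eta$, let $u\perp\mathbf 1$ be a unit vector, and take matrix entries in an eigenbasis of $H$. By (d) and $\int_0^\infty|m_t|^2dt\le2$,

$$\sum_{i,j}\frac{\hat u_{ij}^2}{h_i+h_j}\le\frac1{1.47}\int_\eta^\infty\langle u,(\operatorname{Im}G_t^H\circ\operatorname{Im}G_t^H)u\rangle\,dt\le\frac32.$$

The Cauchy–Schwarz inequality gives $\langle u,\zeta(B)\rangle^2\le3\operatorname{tr}((|H-\mu|+20\eta)B^2)$. Since $\nu$ was arbitrary, all five assertions follow. ∎

## 3. Locating the second-order stationary points.

We first construct a nearly self-consistent point. We then show that every stable pair has almost the same potential.

### 3.1. A reference point.

Let

$$P_0:=\sum_{i\le p}\psi_i\psi_i^\top,\qquad v_1:=W_{\rm s}\zeta(P_0),\qquad H_1:=A+\hat v_1.$$

Let $P_1$ project onto eigenvectors for the $p$ smallest eigenvalues of $H_1$.

**LEMMA 3.1.** *The matrix $H_1$ is regular. Moreover, $\|\zeta(P_0)\|_\infty+\|v_1\|_\infty\lesssim n^{-1/2}$ and $\|D^{-1/2}\hat v_1D^{-1/2}\|_{\rm F}\lesssim1$.*

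*Proof.* Every entry of $\zeta(P_0)$ or $v_1$ equals $\operatorname{tr}(\hat uP_0)$ for a deterministic $u\perp\mathbf 1$ with $\|u\|\le U$. This function of $O$ is centered and $C$-Lipschitz, which gives the entrywise bounds.

Multiplying $O$ on the right by an independent Haar element of $SO(p)\times SO(n-p)$ preserves its law and fixes $P_0$ and $v_1$. Take shells $\mathcal I,\mathcal I'$ of scales $k,k'$, and unit vectors $a,b$. As a function of this extra rotation, $\langle\Psi_{\mathcal I}a,\hat v_1\Psi_{\mathcal I'}b\rangle$ is $2\|v_1\|_\infty$-Lipschitz. Its mean is $\tilde O(1/n)$, since

$$\operatorname{tr}(P_0\hat v_1)=-\operatorname{tr}(P_0^\perp\hat v_1)=\langle\zeta(P_0),v_1\rangle=\tilde O(1).$$

A net argument gives $\|\Psi_{\mathcal I}^\top\hat v_1\Psi_{\mathcal I'}\|\lesssim\sqrt{k+k'}/n$. This block has rank at most $\min(k,k')$, so its Frobenius norm is $\lesssim\sqrt{kk'}/n$. On a shell of scale $k$ we have $D_t^{-1}\lesssim n/(k+nt)$. Summing over pairs of shells proves (2.11) and the Frobenius bound. ∎

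**LEMMA 3.2.** *We have $\|\zeta(P_1)\|_\infty\lesssim n^{-1/2}$ and $\|v(P_1)-v_1\|\lesssim n^{-1/2}$.*

*Proof.* The function

$$\theta(x):=\frac12-\frac1\pi\int_{1/n}^\infty\frac{x\,dt}{x^2+t^2}=\frac12-\frac{\arctan(nx)}\pi$$

differs from the indicator of $x<0$ by at most $C/(1+n|x|)$. Lemma 2.5(b), (c) therefore gives $|P_1-\theta(H_1-\mu)|\lesssim n^{-1}D^{-1}$. So the diagonal entries of $P_1-\theta(H_1-\mu)$ are $\tilde O(1/n)$. The same holds for $P_0-\theta(A-\mu)$.

By the resolvent identity,

$$\theta(H_1-\mu)-\theta(A-\mu)=\frac1\pi\int_{1/n}^\infty\operatorname{Re}\big(G_t\hat v_1G_t-G_t\hat v_1G_t^{H_1}\hat v_1G_t\big)\,dt.$$

By (2.11) and Lemma 2.5(a), the $j$th diagonal entry of the second product is $\tilde O((D_t^{-1})_{jj}/(nt))$. Its integral is $\tilde O(1/n)$.

The diagonal of the first product is $(G_t\circ G_t)v_1$. For $t\le n^{-1/2}$ and unit $u\perp\mathbf 1$, Lemma 3.1 and (2.7) give

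$$|\langle u,(G_t\circ G_t)v_1\rangle|\le2\|D_t^{-1/2}\hat uD_t^{-1/2}\|_{\rm F}\|D_t^{-1/2}\hat v_1D_t^{-1/2}\|_{\rm F}\lesssim\frac1{\sqrt n\,t}.$$

For $n^{-1/2}\le t\le n$, (2.8) gives $\|J\operatorname{Re}(G_t\circ G_t)v_1-\operatorname{Re}(m_t^2)v_1\|\lesssim1/(\sqrt n\,t)$. The range $t>n$ contributes $\tilde O(1/n)$. Integrating, we obtain

$$\|\zeta(P_1)-\zeta(P_0)+\chi_0v_1\|\lesssim n^{-1/2}.$$

This proves the first assertion. The second follows from $W(\zeta(P_0)-\chi_0v_1)=v_1$ and the last inequality of (2.1). ∎

### 3.2. Estimates for all stable pairs.

The first estimate limits how far an occupied level can lie above an empty one.

**LEMMA 3.3.** *For every stable pair, with Hamiltonian $H$, and all unit vectors $x\in\operatorname{ran}P$ and $y\in\ker P$,*

$$(\langle x,Hx\rangle-\langle y,Hy\rangle)_+\lesssim n^{-1}+n^{-1/6}(\langle x,Dx\rangle+\langle y,Dy\rangle).\tag{3.1}$$

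*Proof.* The second-order condition with $B=xy^\top+yx^\top$ gives

$$\langle x,Hx\rangle-\langle y,Hy\rangle\le2U\|x\circ y\|^2.\tag{3.2}$$

Sum (3.2) over eigenvectors for $a_1,\dots,a_j$ and $b_1,\dots,b_j$. The diagonal entries of a projector are at most one, so the $j^2$ terms $\|x\circ y\|^2$ total at most $j$. Hence $a_j-b_j\le2U/j$. With $\Delta=P-P_0$, it follows that

$$\operatorname{tr}(H\Delta)\le\sum_j(a_j-b_j)_+\lesssim1.$$

On the other hand, (2.1), (2.2), (2.4), and Lemma 2.5(e) for $A$ give

$$\begin{aligned}\operatorname{tr}(H\Delta)&\ge\operatorname{tr}(|A-\mu|\Delta^2)-\tfrac14\|\zeta(\Delta)\|^2-\|v(P_0)\|\|\zeta(\Delta)\|-\tilde O(1)\\&\ge\tfrac1{12}\|\zeta(\Delta)\|^2-\tilde O(1)(1+\|\zeta(\Delta)\|).\end{aligned}$$

Thus $\|\zeta(\Delta)\|\lesssim1$, and consequently $\|v(P)\|\lesssim1$.

Now let $j=\lceil n^{2/3}\rceil$, and let $\omega_i$ be the increasing eigenvalues of $H$. Summing (3.2) over $j$ eigenvectors on one side only gives

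$$a_1\le b_j+2U/j\le\omega_{p+j}+2U/j,\qquad b_1\ge a_j-2U/j\ge\omega_{p-j+1}-2U/j.$$

The matrix $\operatorname{Diag}(v(P))$ is the sum of a matrix of rank at most $j$ and one of norm at most $\|v(P)\|/\sqrt j$. Weyl's inequalities yield

$$(a_1-b_1)_+\lesssim\lambda_{p+2j}-\lambda_{p-2j+1}+j^{-1/2}\lesssim n^{-1/3}.$$

Put $e=\langle x,Dx\rangle+\langle y,Dy\rangle$. By (3.2) and Lemma 2.2, the left-hand side of (3.1) is also $\lesssim n^{-1}+e^2$. Since $\min(n^{-1/3},e^2)\le n^{-1/6}e$, (3.1) follows. ∎

The factor $n^{-1/6}$ in (3.1) is what allows $U$ to be arbitrarily large in the next argument.

**LEMMA 3.4.** *The Hamiltonians of all stable pairs form a regular family. For every stable pair,*

$$\|\zeta(P)\|_\infty\lesssim n^{-1/2},\qquad|a_1-\mu|+|b_1-\mu|\lesssim1/n.$$

*Proof.* Let $\Delta=P-P_1$. The two ranks agree, so the principal angle decomposition gives $\Delta^2=\sum_js_j^2(x_jx_j^\top+y_jy_j^\top)$, with orthonormal $x_j\in\operatorname{ran}P$ and $y_j\in\ker P$. By (2.2) and (3.1),

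$$\operatorname{tr}(H\Delta)=\sum_js_j^2(\langle x_j,Hx_j\rangle-\langle y_j,Hy_j\rangle)\le\tilde O(n^{-1})\|\Delta\|_{\rm F}^2+\tilde O(n^{-1/6})\operatorname{tr}(D\Delta^2).\tag{3.3}$$

We can also write

$$\operatorname{tr}(H\Delta)=\operatorname{tr}(H_1\Delta)+\langle v(P)-v(P_1),\zeta(\Delta)\rangle+\langle v(P_1)-v_1,\zeta(\Delta)\rangle+\operatorname{tr}(E\Delta).$$

Put $T=\operatorname{tr}(|H_1-\mu|\Delta^2)$. The first term is at least $T-\tilde O(1/n)\|\Delta\|_{\rm F}^2$, by (2.2) and Lemma 2.5(c). The second is at least $-\frac14\|\zeta(\Delta)\|^2$. By Lemma 3.2, the last two total at least $-\frac1{20}\|\zeta(\Delta)\|^2-\tilde O(1/n)$. Lemma 2.5(e) now gives

$$\operatorname{tr}(H\Delta)\ge T/10-\tilde O(1/n)(1+\|\Delta\|_{\rm F}^2).$$

Since $\operatorname{tr}(D\Delta^2)\lesssim T+\|\Delta\|_{\rm F}^2/n$ by Lemma 2.5(b), comparison with (3.3) yields

$$T+\operatorname{tr}(D\Delta^2)\lesssim(1+\|\Delta\|_{\rm F}^2)/n.$$

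By (2.5), $\|\Delta\|_{\rm F}\lesssim1$. Lemma 2.5(e) then gives $\|\zeta(\Delta)\|\lesssim n^{-1/2}$. With Lemma 3.2 and (2.1), this proves the bound on $\zeta(P)$ and shows that $\|v(P)-v_1\|\lesssim n^{-1/2}$.

For $1/n\le t\le1$ and every $y$, Lemma 2.2 gives

$$|\langle y,(H-H_1)y\rangle|\lesssim n^{-1}\|y\|^2+n^{-1/2}\langle y,Dy\rangle\le2(nt)^{-1/2}\langle y,D_ty\rangle.$$

Hence the family is regular.

Finally, let $d=|a_1-\mu|+|b_1-\mu|$. Since $a_1\ge\omega_p$ and $b_1\le\omega_{p+1}$, Lemma 2.5(c) gives $d\le a_1-b_1+\tilde O(1/n)$. Apply (3.1) and Lemma 2.5(b) to eigenvectors for $a_1$ and $b_1$. We obtain $d\lesssim1/n+n^{-1/6}d$, and so $d\lesssim1/n$. ∎

## 4. Global optimality analysis.

### 4.1. A global inequality.

For a stable pair, define

$$\mu_P:=\tfrac12(a_1+b_1),\qquad g_P:=b_1-a_1+2\sigma,\qquad\tilde H:=(H-\mu_P)(I-2P).$$

By construction and Lemma 3.4,

$$\tilde H+\sigma\succeq g_P/2,\qquad\big\|\tilde H-|H-\mu|\big\|\lesssim1/n,\qquad|g_P|\lesssim1/n.\tag{4.1}$$

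For every symmetric $B$, tangent or not, put

$$\mathcal Q(B):=\operatorname{tr}(\tilde HB^2)+\tfrac12\langle\zeta(B),W\zeta(B)\rangle.$$

We fix the scales

$$k:=n^{1/15},\qquad s:=k/n,\qquad\delta_n:=n^{-1}k^{-1/2}=n^{-1-1/30}.$$

Let $\phi_j$ be a common orthonormal eigenbasis of $H$ and $P$, with $H\phi_j=\omega_j\phi_j$. Let $\Pi$ be the spectral projector of $H$ for the *window* $[\mu-s,\mu+s]$. The window contains $a_1$ and $b_1$ w.o.p. By Lemma 2.5(b) and (2.4), $\operatorname{rank}\Pi\lesssim k$.

Call $(j,l)$ an *outer pair* if $\phi_j$ is occupied, $\phi_l$ is empty, and at least one of the two levels is outside the window. By (4.1), w.o.p. all outer pairs satisfy

$$\omega_l-\omega_j\ge\tfrac12\max(|\omega_j-\mu|,|\omega_l-\mu|)>0.\tag{4.2}$$

Let $\mathcal T\subset\mathcal T_P$ be spanned by the matrices $\phi_j\phi_l^\top+\phi_l\phi_j^\top$ over outer pairs. Eliminating these directions turns the interaction into a multiple of the squared Frobenius norm.

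**LEMMA 4.1.** *For every stable pair and every symmetric $B=\Pi B\Pi$,*

$$\min_{Y\in\mathcal T}\mathcal Q(B+Y)=\operatorname{tr}((\tilde H+\sigma)B^2)+\tilde O(\delta_n)\|B\|_{\rm F}^2.$$

*The minimizer satisfies $\|\zeta(B+Y)\|\lesssim n^{-1/2}\|B\|_{\rm F}$.*

*Proof.* Define

$$\chi:=2\sum_{(j,l)\text{ outer}}\frac{J(\phi_j\circ\phi_l)(\phi_j\circ\phi_l)^\top J}{\omega_l-\omega_j}.$$

We first show that

$$\|\chi-\chi_0J\|\lesssim1/k.\tag{4.3}$$

For a unit vector $u\perp\mathbf 1$, write $\langle u,\chi u\rangle=\sum_{j,l}\kappa_{jl}\hat u_{jl}^2$ in the basis $\phi_j$. Here $\kappa_{jl}=1/|\omega_j-\omega_l|$ if $(j,l)$ or $(l,j)$ is outer, and $\kappa_{jl}=0$ otherwise. With $x=\omega_j-\mu$ and $y=\omega_l-\mu$, set

$$\kappa'_{jl}:=-\frac1\pi\int_s^\infty\operatorname{Re}\frac1{(x-\mathrm it)(y-\mathrm it)}\,dt.$$

Lemma 2.5(d) gives $\sum\kappa'_{jl}\hat u_{jl}^2=\chi_0+\tilde O(1/k)$.

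Assume $|x|\le|y|$. If $|x|>s$, the occupations are determined by the signs of $x$ and $y$. The same integral taken from $0$ equals $1/|x-y|$ for opposite signs and $0$ for equal signs, so it equals $\kappa_{jl}$. Hence $|\kappa_{jl}-\kappa'_{jl}|\le s/|xy|$. If $|x|\le s$, both kernels are $\tilde O(1/(|y|+s))$, by (4.2) and direct integration. In either case,

$$|\kappa_{jl}-\kappa'_{jl}|\lesssim\frac s{(|x|+s)(|y|+s)}.$$

Lemma 2.5(b) gives $(|H-\mu|+s)^{-1}\lesssim D_s^{-1}$. By (2.7),

$$\sum|\kappa_{jl}-\kappa'_{jl}|\hat u_{jl}^2\lesssim s\operatorname{tr}(D_s^{-1}\hat uD_s^{-1}\hat u)\lesssim s+\frac1{ns}.$$

This proves (4.3).

Next write $Y=\sum y_{jl}(\phi_j\phi_l^\top+\phi_l\phi_j^\top)$. Then

$$\operatorname{tr}(\tilde H(B+Y)^2)=\operatorname{tr}(\tilde HB^2)+\sum y_{jl}^2(\omega_l-\omega_j),\qquad\|\zeta(Y)\|^2\le2\|\chi\|\sum y_{jl}^2(\omega_l-\omega_j).$$

Since $W\succeq-1/4$ and $\|\chi\|\le1$, the minimization is strictly convex. With $u=W\zeta(B+Y)$, its optimality condition is $y_{jl}=-\langle u,\phi_j\circ\phi_l\rangle/(\omega_l-\omega_j)$. Thus $\zeta(Y)=-\chi u$ and $u=(I+W\chi)^{-1}W\zeta(B)$. Substitution gives

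$$\min_{Y\in\mathcal T}\mathcal Q(B+Y)=\operatorname{tr}(\tilde HB^2)+\tfrac12\langle\zeta(B),(I+W\chi)^{-1}W\zeta(B)\rangle.\tag{4.4}$$

By (4.3), $\|(I+W\chi)^{-1}W-W_{\rm s}\|\lesssim1/k$.

It remains to transfer Lemma 2.4 to the window of $H$. Let $\Pi_A$ project onto the $\psi_i$ with $|i-p|\le k^3$. A unit vector $\xi\in\operatorname{ran}\Pi$ has $\langle\xi,D\xi\rangle\lesssim s$. By (2.4) and Lemma 2.2,

$$\|\Pi_A^\perp\xi\|\lesssim1/k,\qquad\|\Pi_A^\perp\xi\|_4\lesssim n^{-1/4}/k,\qquad\|\xi\|_4\lesssim n^{-1/4}.$$

The nuclear norm of $B$ is $\lesssim\sqrt k\|B\|_{\rm F}$. Expanding $B$ in its eigenvectors, we see that $B_A:=\Pi_AB\Pi_A$ satisfies

$$\|B-B_A\|_{\rm F}\lesssim\|B\|_{\rm F}/k,\qquad\|\zeta(B-B_A)\|\lesssim(nk)^{-1/2}\|B\|_{\rm F}.$$

Apply Lemma 2.4 to $B_A$ with $M=J$ and with $M=W_{\rm s}$. Its error is of size $k^6n^{-3/2}\le\delta_n$. We obtain

$$\|\zeta(B)\|\lesssim n^{-1/2}\|B\|_{\rm F},\qquad\tfrac12\langle\zeta(B),W_{\rm s}\zeta(B)\rangle=(\sigma+\tilde O(\delta_n))\|B\|_{\rm F}^2.$$

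Together with (4.4) and $\zeta(Y)=-\chi u$, this proves both assertions. ∎

We now apply Lemma 4.1 twice, first to a tangent direction and then to the difference between $P$ and an arbitrary competitor.

**PROPOSITION 4.2.** *Every stable pair satisfies $g_P\ge-\tilde O(\delta_n)$. Let $R$ be a projector of any rank, and put*

$$\Delta=R-P,\qquad\mathcal D=F_E(R)-F_E(P)-\mu_P\operatorname{tr}\Delta.$$

*Then*

$$\operatorname{tr}(D\Delta^2)\lesssim\mathcal D_++\|\Delta\|_{\rm F}^2/n,\tag{4.5}$$

$$\mathcal D\ge\big(g_P/2-\tilde O(\delta_n)\big)\|\Delta\|_{\rm F}^2.\tag{4.6}$$

*Proof.* Take $B=xy^\top+yx^\top$, where $x$ and $y$ are unit occupied and empty eigenvectors for $a_1$ and $b_1$. Let $Y$ be the minimizer in Lemma 4.1. Then $B+Y\in\mathcal T_P$, and on $\mathcal T_P$ the form (2.3) is unchanged by a scalar shift of $H$. By Lemma 3.4 and Assumption 1.1(iii), replacing the Hessian of $q$ by $W$ costs $\tilde O(n^{-3/2})$. Hence

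$$0\le\mathcal Q(B+Y)+\tilde O(n^{-3/2})=g_P+\tilde O(\delta_n).$$

For the remaining assertions, (2.2) and Taylor's formula give

$$\mathcal D=\operatorname{tr}(\tilde H\Delta^2)+\int_0^1(1-t)\langle\zeta(\Delta),\nabla^2q(\bar z+\zeta(P+t\Delta))\zeta(\Delta)\rangle\,dt.\tag{4.7}$$

The integral is at least $-\frac18\|\zeta(\Delta)\|^2$. By (4.1) and Lemma 2.5(e),

$$\mathcal D\ge\tfrac58\operatorname{tr}(|H-\mu|\Delta^2)-\tilde O(1/n)\|\Delta\|_{\rm F}^2.$$

Lemma 2.5(b) now proves (4.5).

In proving (4.6) we may assume $\mathcal D\le|g_P|\|\Delta\|_{\rm F}^2$. The last display, Lemma 2.5(e), (4.5), and (2.5) then give

$$\operatorname{tr}(|H-\mu|\Delta^2)+\|\zeta(\Delta)\|^2\lesssim\|\Delta\|_{\rm F}^2/n,\qquad\|\Pi^\perp\Delta\|_{\rm F}^2\lesssim\|\Delta\|_{\rm F}^2/k,\qquad\|\Delta\|_{\rm F}\lesssim1.\tag{4.8}$$

The segment in (4.7) is therefore within $\tilde O(n^{-1/2})$ of $\bar z$ in the maximum norm. Thus $\mathcal D=\mathcal Q(\Delta)+\tilde O(n^{-3/2})\|\Delta\|_{\rm F}^2$.

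Split $\Delta=B+Y+Z$, where $B=\Pi\Delta\Pi$, $Y\in\mathcal T$, and $Z$ commutes with $P$. The three matrices have disjoint supports in the basis $\phi_j$. Every nonzero entry of $Z$ has an index outside the window, so (4.1) gives $\operatorname{tr}(\tilde HZ^2)\ge0$. Hence

$$\operatorname{tr}(\tilde H\Delta^2)\ge\operatorname{tr}(\tilde H(B+Y)^2).$$

Because $R$ is a projector, $Z$ is quadratic in $\Delta$. Indeed, (2.2) gives

$$Z=(I-2P)(\Delta^2-\Pi\Delta^2\Pi)=[(I-2P)\Pi^\perp\Delta]\Delta^\top+[(I-2P)\Pi\Delta](\Pi^\perp\Delta)^\top.$$

Each of the four factors $S$ satisfies $\operatorname{tr}(S^\top DS)\lesssim\|\Delta\|_{\rm F}^2/n$, by Lemma 2.5(b) and (4.8). In each product, one factor has squared Frobenius norm $\lesssim\|\Delta\|_{\rm F}^2/k$. Lemma 2.2 yields

$$\|\zeta(Z)\|\lesssim(nk)^{-1/2}\|\Delta\|_{\rm F}^2\lesssim(nk)^{-1/2}\|\Delta\|_{\rm F}.$$

Using (4.8), Lemma 4.1, and (4.1), we arrive at

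$$\mathcal D\ge\mathcal Q(B+Y)-\tilde O(\delta_n)\|\Delta\|_{\rm F}^2\ge\tfrac12g_P\|B\|_{\rm F}^2-\tilde O(\delta_n)\|\Delta\|_{\rm F}^2.$$

Finally, $0\le\|\Delta\|_{\rm F}^2-\|B\|_{\rm F}^2\lesssim\|\Delta\|_{\rm F}^2/k$ and $|g_P|\lesssim1/n$. This proves (4.6). ∎

### 4.2. Isolation of the global minimizer.

Proposition 4.2 leaves an error of size $\delta_n$. We show that the energy typically grows faster than this away from its minimizer. The argument is a continuous counterpart of winner-gap bounds [5], and uses the classical fact that the identity plus a monotone map is expansive.

**LEMMA 4.3.** *Fix $\delta\in(0,1)$ and $\nu\in(0,\delta/3)$. Let $\gamma=n^{-1-\delta}$, $\mathcal I=\{i:|i-p|\le n^\nu\}$, and $\Pi_{\mathcal I}=\Psi_{\mathcal I}\Psi_{\mathcal I}^\top$. For large $n$, with probability at least $1-Cn^{3\nu-\delta}$, there is a projector $P^*$ of rank $p$ such that*

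$$F(R)-F(P^*)\ge\gamma\|\Pi_{\mathcal I}(R-P^*)\Pi_{\mathcal I}\|_{\rm F}^2\quad\text{for all projectors }R\text{ of rank }p.\tag{4.9}$$

*Proof.* Condition on $\lambda_j$ and $\psi_j\psi_j^\top$ for $j\notin\mathcal I$. Let $d=|\mathcal I|$, and choose an orthonormal basis $\Psi$ of $\operatorname{ran}\Pi_{\mathcal I}$ that depends only on these data. Let $\lambda_-<\lambda_+$ be the eigenvalues adjacent to $\mathcal I$, with distance $L$ and midpoint $\lambda_c$. By rigidity, w.o.p.

$$1/n\le L\le Cn^{\nu-1},\qquad|\lambda_\pm|\le3,\qquad\sum_{j\notin\mathcal I}|\lambda_j-\lambda_c|^{-1}\le n^{1+\nu}.$$

Fix such data. By the joint eigenvalue density of the GOE and orthogonal invariance, $M=\Psi^\top A\Psi$ has conditional Lebesgue density

$$\varpi(M)\propto e^{-n\operatorname{tr}M^2/4}\prod_{j\notin\mathcal I}|\det(M-\lambda_j)|$$

on the convex set $\mathcal K$ of symmetric $d\times d$ matrices with spectrum in $(\lambda_-,\lambda_+)$. This density is log-concave. If $\|M'-\lambda_c\|\le L/4$, then $\|\nabla\log\varpi(M')\|\le Cn^{1+\nu}$. Concavity therefore gives

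$$\log\varpi(M)\le\log\varpi(M')+Cn^{3\nu}\qquad\forall M\in\mathcal K.\tag{4.10}$$

Write $F^M$ for the energy with block $M$, and $R_\Psi=\Psi^\top R\Psi$. The energy depends on $M$ only through $\operatorname{tr}(MR_\Psi)$. Put $\theta=8\gamma/L\le8n^{-\delta}$. Given $M\in\mathcal K$, let $N=(1-\theta)M+\theta\lambda_cI$. Choose a minimizer $P$ of $F^N(R)-\gamma\|R_\Psi\|_{\rm F}^2$ over projectors of rank $p$, and set

$$\Phi(M):=N-2\gamma P_\Psi.$$

Completing the square shows that (4.9) holds for $F^{\Phi(M)}$ with $P^*=P$.

We have $\Phi(M)=(1-\theta)M+\theta M'$ with $M'=\lambda_cI-\frac L4P_\Psi$. So $\Phi(M)\in\mathcal K$, and log-concavity and (4.10) give

$$\varpi(\Phi(M))\ge e^{-C\theta n^{3\nu}}\varpi(M).$$

For two inputs $M$ and $\bar M$, adding the two minimality inequalities gives $\operatorname{tr}((N-\bar N)(P_\Psi-\bar P_\Psi))\le0$. Hence

$$\|\Phi(M)-\Phi(\bar M)\|_{\rm F}\ge(1-\theta)\|M-\bar M\|_{\rm F}.$$

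Thus $\Phi$ multiplies outer Lebesgue measure by at least $(1-\theta)^{d(d+1)/2}$. The set of blocks satisfying (4.9) is closed in $\mathcal K$ and contains $\Phi(\mathcal K)$. Integrating over the superlevel sets of $\varpi$, we find that its conditional probability is at least

$$(1-\theta)^{d(d+1)/2}e^{-C\theta n^{3\nu}}\ge1-Cn^{3\nu-\delta}.\qquad∎$$

We can now prove the main result.

**THEOREM 4.4.** *Let Assumption 1.1 hold, and let $0<\delta<1/30$. For $n\ge n_0(\alpha_0,U,\delta)$, the following holds with probability at least $1-n^{-\delta}$. The energy $F$ has a unique minimizer $P^*$ among projectors of rank $p$. Every $\varepsilon$-second-order stationary point $P$ with $0\le\varepsilon\le n^{-4}$ satisfies*

$$\|P-P^*\|_{\rm F}\le n^3\varepsilon.$$

*In particular, every second-order stationary point of (1.1) is a global minimizer, and any two differ by a $p\times p$ orthogonal factor.*

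*Proof.* Choose $\delta'\in(\delta,1/30)$ and $0<\nu<(\delta'-\delta)/3$. Apply Lemma 4.3 with $\gamma=n^{-1-\delta'}$. Given $P$, put

$$E=\varepsilon(I-2P)-PH(P)P^\perp-P^\perp H(P)P.$$

Then $\|E\|_{\rm F}\le2\sqrt n\,\varepsilon$, and $(P,E)$ is a stable pair.

Let $\Delta=P^*-P$, and suppose that $\|\Delta\|_{\rm F}>n^2\|E\|_{\rm F}$. By (4.9),

$$\mathcal D=F_E(P^*)-F_E(P)\le-\gamma\|\Pi_{\mathcal I}\Delta\Pi_{\mathcal I}\|_{\rm F}^2+n^{-2}\|\Delta\|_{\rm F}^2.$$

Then (4.5) and (2.4) give $\|\Pi_{\mathcal I}^\perp\Delta\|_{\rm F}^2\lesssim n^{-\nu}\|\Delta\|_{\rm F}^2$. Hence $\mathcal D\le-\frac\gamma2\|\Delta\|_{\rm F}^2$ w.o.p. But Proposition 4.2 gives $\mathcal D\ge-\tilde O(\delta_n)\|\Delta\|_{\rm F}^2$. These bounds are incompatible, since $\delta'<1/30$.

Therefore $\|\Delta\|_{\rm F}\le n^2\|E\|_{\rm F}\le n^3\varepsilon$. All estimates hold simultaneously for all stable pairs, so this applies to every $P$. Uniqueness follows by taking $\varepsilon=0$. ∎

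## 5. Consequences for algorithms.

### 5.1. Global property of GR, GP, and CBCD.

Let $V=X-\tau\nabla f(X)$. The GP step of [11] replaces $X$ by the polar factor of $V$, and the GR step replaces it by $(2V(V^\top V)^\dagger V^\top-I)X$. Here CBCD means the cyclic scheme that applies one such step to each column, within the orthogonal complement of the other columns. No correction step is needed, since (1.1) has no linear term.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 4.4, with probability at least $1-n^{-\delta}$ there is $\tau_0>0$, depending on the instance, with the following property. For each fixed $\tau\in(0,\tau_0)$, GR, GP, and CBCD converge to a global minimizer of (1.1) from almost every feasible initial point.*

*Proof.* The Riemannian gradient of $F$ is $C^1$, and its derivative with respect to $A$ is onto $\mathcal T_P$. By parametric transversality, almost surely all stationary projectors are nondegenerate. There are then finitely many.

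Let $r(X)=(I-XX^\top)\nabla f(X)$, and let $\Phi_\tau$ denote one iteration. Expanding the updates gives

$$\Phi_\tau(X)=X-b\tau r(X)+o(\tau)$$

in the $C^1$ norm, where $b=1$ for projection steps and $b=2$ for reflection steps. For small $\tau$, the map $\Phi_\tau$ is therefore a local diffeomorphism. The update formulas also show that it fixes all stationary points.

By [11, Lemmas 3.2, 3.3, 3.6, and 3.8], each iteration decreases $f$ by at least a fixed multiple of $\|r(X)\|_{\rm F}^2$. Nondegeneracy bounds $\|\Phi_\tau(X)-X\|_{\rm F}$ by a multiple of $\|r(X)\|_{\rm F}$, and gives the Łojasiewicz inequality with exponent $1/2$ at every stationary point. The finite-length argument of [1] shows that the iterates converge to a stationary point.

If $X$ is stationary and $XX^\top\ne P^*$, Theorem 4.4 shows that the Grassmann Hessian at $X$ has a negative eigenvalue. This Hessian is the restriction of the derivative of $r$ to the invariant subspace $\{Y:X^\top Y=0\}$. Such points $X$ form a compact set. So for small $\tau$, the derivative of $\Phi_\tau$ has an eigenvalue of modulus greater than one at all of them. For a $C^1$ local diffeomorphism, the initial points converging to such fixed points form a null set [15, Theorem 2]. ∎

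**Remark 5.2.** Suppose also that $\nabla^2q$ is Lipschitz, with a constant polynomial in $n$. The Riemannian trust-region method then finds an $\varepsilon$-second-order stationary point from any start in a number of iterations polynomial in $n$ and $1/\varepsilon$ [6]. On the event of Theorem 4.4, this is a polynomial iteration bound for approximating the global minimizer.

### 5.2. Failure of SCF and of the convex relaxation.

For convex $q$, consider minimizing $F$ over $\{R:0\preceq R\preceq I,\ \operatorname{tr}R=p\}$. A projector $P$ solves this problem exactly when it minimizes $\operatorname{tr}(H(P)R)$ over the same set, that is, when it is an aufbau solution. Without an aufbau solution, the relaxed value is strictly too low and SCF has no fixed point.

**THEOREM 5.3.** *Let Assumption 1.1 hold with $q(z)=\frac12z^\top Wz$, where $W=JWJ\succeq0$. Suppose that $\kappa:=2n\sigma\varrho(\mu)\ge1$, and let $\ell=\lfloor\sqrt n\rfloor$. W.o.p., at most $(1/\kappa+o(1))\ell$ of the ranks $p,\dots,p+\ell-1$ admit an aufbau solution.*

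*In particular, let $q(z)=\frac U2\|z\|^2$ with $U>3/(2\varrho(\mu))$. W.o.p., the fraction of these ranks with no aufbau solution is at least*

$$\frac13-\frac1{2\varrho(\mu)U}-o(1).$$

*Proof.* Since $W\mathbf 1=0$, the function $F$ is the same for all ranks. For $p-1\le j\le p+\ell$, choose a global minimizer $R_j$ of rank $j$, taking an aufbau solution whenever one exists. Let $\mu_j,g_j,\sigma_j$ be the associated quantities. The preceding results apply to all these ranks with $\alpha_0/2$ in place of $\alpha_0$. By Lemma 3.4, $\mu_j$ is within $\tilde O(1/n)$ of the $j/n$-quantile of $\varrho$.

Put $\Delta=R_{j+1}-R_j$. Apply Proposition 4.2 at $R_j$ with competitor $R_{j+1}$, and at $R_{j+1}$ with competitor $R_j$. The two values of $\mathcal D$ sum to $\mu_{j+1}-\mu_j=\tilde O(1/n)$. Using the smaller one in (4.5), and then (2.5), we get $\|\Delta\|_{\rm F}\lesssim1$. Also $\|\Delta\|_{\rm F}^2\ge\operatorname{tr}\Delta=1$ by (2.2). Adding the two inequalities (4.6), and using $g_j\ge-\tilde O(\delta_n)$, gives

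$$\mu_{j+1}-\mu_j\ge\tfrac12\big((g_j)_++(g_{j+1})_+\big)-\tilde O(\delta_n).$$

Summing over $j$ yields

$$\sum_{j=p}^{p+\ell-1}(g_j)_+\le(1+o(1))\frac\ell{n\varrho(\mu)}.$$

An aufbau solution has $g_j\ge2\sigma_j=(2+o(1))\sigma$. This proves the first assertion.

At each fixed rank, $\frac U2\|z\|^2$ differs by a constant from the interaction with $W=UJ$. For this kernel,

$$\frac1\kappa=\frac{1+\chi_0U}{2\varrho(\mu)U}+o(1)\le\frac23+\frac1{2\varrho(\mu)U}+o(1),$$

because $\varrho\le1/\pi$. ∎

By Markov's inequality, with probability tending to one, Theorem 4.4 and Corollary 5.1 hold for all but $o(\ell)$ of these ranks. Hence the absence of spurious minimizers and the failure of the relaxation occur together on a positive fraction of them.

## 6. Conclusion.

For a GOE one-body Hamiltonian and the interactions of Assumption 1.1, the second-order necessary conditions for (1.1) are sufficient for global optimality with high probability. This holds at every fixed repulsion strength, and it holds when the minimizer violates the aufbau principle. After screening, the interaction near the Fermi level is almost a multiple of the squared Frobenius distance, which is an affine function on projectors of fixed rank.

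The constants $1/4$ and $1/30$ have not been optimized. Our estimates use the orthogonal invariance of $A$, and it remains open whether the result extends to a deterministic Hamiltonian plus GOE noise. The regime $p=o(n)$ and Barzilai–Borwein step sizes are also not covered.
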